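# Implicit Smoothing of Strongly Regular Systems and Its Breakdown beyond Three Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a locally Lipschitz system $F(y,z)=0$ of $n$ equations in $n$ unknowns $y$ and $m$ parameters $z$. Ralph and Xu smooth its implicit function by smoothing $F$, under a nonsingularity assumption on a Clarke generalized Jacobian. We ask whether strong regularity, which is necessary, already guarantees a strict smoothing whose Jacobians in $y$ are uniformly nonsingular near the solution. For every $m\ge2$, the answer is yes if and only if $n\le3$. The same threshold holds for piecewise affine systems, if the smoothing must be Jacobian consistent wherever Clarke's condition holds. For $n\ge6$ and $m\ge8$, singular Jacobians can be unavoidable even on the smoothed feasible set. The proofs use Hatcher's solution of the Smale conjecture, exotic spheres and, for $n=4$, a preprint of Watanabe.

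**Key Words.** Implicit smoothing, strict smoothing, strong regularity, strong Jacobian consistency, piecewise linear functions, Smale conjecture, exotic spheres.

## 1. Introduction

Equilibrium and bilevel constraints are often written as a system

$$F(y,z)=0,\qquad F:\mathbb R^n\times\mathbb R^m\to\mathbb R^n\ \text{ locally Lipschitz}.\tag{1}$$

Ralph and Xu (Ref. 1) replace $F$ by a smoothing $\hat F(y,z,\epsilon)$ and solve the smoothed system for $y$. They obtain a smoothing of the implicit function of (1), provided that $\pi_y\partial\hat F(\bar y,\bar z,0)$ is nonsingular. For the usual smoothings, this is the hypothesis of Clarke's implicit function theorem (Ref. 2). They also single out the strict smoothings, whose Jacobians converge to $\nabla F$ wherever $F$ is strictly differentiable.

Clarke's condition is not necessary for a Lipschitz implicit function. The exact condition for the perturbed system $F(y,z)=t$ is strong regularity; see Kummer (Ref. 3). It is natural to ask whether implicit smoothing reaches equally far. Does every strongly regular system have a strict smoothing whose Jacobians in $y$ are uniformly nonsingular near the solution? Our answer has two parts.

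(a) It does if $n\le3$, whatever the number of parameters (Theorem 3.1). The derivatives of the smoothing have the same orders of growth as those of an integral smoothing.

(b) For every $n\ge4$, there is a counterexample with two parameters (Theorem 4.1). For $n\ge6$, there is one with eight parameters in which singular Jacobians must occur at solutions of the smoothed system (Theorem 4.2). Both have piecewise linear versions, which apply to smoothings that are Jacobian consistent wherever Clarke's condition holds.

The threshold comes from the diffeomorphism group of the $n$-dimensional ball. The case $n=3$ uses Hatcher's theorem (Ref. 4) and in turn implies it. The case $n=4$, and only that case, uses a preprint of Watanabe (Ref. 5).

The closest earlier results concern a single map without parameters. Bi-Lipschitz approximation with controlled constants was studied by Väisälä (Ref. 6), by Tukia and Väisälä (Ref. 7) and, for planar diffeomorphisms, by Daneri and Pratelli (Ref. 8). For recent results in Sobolev norms in dimensions three and four, see Refs. 9–10. These results do not give (a), because the map $(y,z)\mapsto(F(y,z),z)$ acts in dimension $n+m$ and the approximation must preserve $z$. Our use of colored dyadic cubes and compactness follows Carleson's method as developed in Ref. 7. Kondo and Tanaka (Ref. 11) relate Clarke's condition to exotic spheres through bi-Lipschitz maps that are smooth off one point. Our examples are parametric maps of this kind, obtained by Alexander's coning trick. The parameters are what bring the obstruction down to dimension four.

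We use the following notation. We write $x=(y,z)$ and $d=n+m$. The B-subdifferential and the Clarke generalized Jacobian are denoted by $\partial_B$ and $\partial$. For a set of matrices, $\pi_y$ and $\pi_x$ select the columns belonging to $y$ and $x$. Clarke's condition holds at $x$ if every matrix in $\pi_y\partial F(x)$ is nonsingular. The closed ball is $B(x,r)$; int, cl, ri and rbd denote interior, closure, relative interior and relative boundary. A box is a product of bounded intervals. A property holds near a set if it holds on a neighborhood of that set. Piecewise affine maps are continuous and have finitely many pieces.

## 2. Preliminaries

We first recall the class of smoothings introduced in Ref. 1.

**Definition 2.1.** A smoothing of $F$ is a map $\hat F:\mathbb R^d\times\mathbb R\to\mathbb R^n$ that satisfies $\hat F(\cdot,0)=F$, is Lipschitz near each point $(x,0)$, and is $C^1$ for $\epsilon\ne0$. It is strongly Jacobian consistent at $x$ if

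$$\pi_x\partial_B\hat F(x,0)\subset\partial F(x).\tag{2}$$

It is strict if (2) holds whenever $\partial F(x)$ is a singleton.

We shall also call a smoothing *faithful* if (2) holds wherever Clarke's condition holds. Note that the left side of (2) contains every accumulation point of $\nabla_x\hat F(x',\epsilon)$ as $x'\to x$ and $0\ne\epsilon\to0$.

**Example 2.1.** Fix an even $C^\infty$ probability density $\Phi$ supported in $B(0,1)$. For $\theta>0$, consider the bounded integral smoothing

$$F^\theta(x,\epsilon)=\int F(x-\theta\epsilon u)\Phi(u)\,du.\tag{3}$$

For $\epsilon\neq0$, the matrix $\nabla_xF^\theta$ is an average of Jacobians of $F$ at nearby points. At a point of differentiability with $\epsilon=0$, it equals $\nabla F$. Since $\partial F$ is convex-valued and upper semicontinuous, (2) holds everywhere. If $F$ is $L$-Lipschitz near $B(x,\theta|\epsilon|)$, then

$$\|F^\theta(x,\epsilon)-F(x)\|\le L\theta|\epsilon|,\qquad\|\nabla^rF^\theta(x,\epsilon)\|\le C_r|\epsilon|^{1-r}\quad(r\ge1,\ \epsilon\ne0).\tag{4}$$

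Here, $\nabla^r$ is taken in $(x,\epsilon)$, and $C_r$ depends only on $r,L,\theta,\Phi$.

**Definition 2.2.** Let $F(\bar x)=0$.

(a) $F$ is strongly regular at $\bar x$ if there are $c>0$ and an open neighborhood $U$ of $\bar x$ such that

$$\|F(y,z)-F(y',z)\|\ge c\|y-y'\|\quad\text{for all }(y,z),(y',z)\in U.\tag{5}$$

(b) A smoothing $\hat F$ is regular at $\bar x$ if there is $K_0$ such that $\nabla_y\hat F$ is nonsingular and $\|(\nabla_y\hat F)^{-1}\|\le K_0$ at all $(x,\epsilon)$ near $(\bar x,0)$ with $\epsilon\ne0$.

By invariance of domain, (a) says that $F(y,z)=t$ has a locally unique solution, which is Lipschitz in $(z,t)$. Property (b) follows from the hypothesis of Ref. 1, Theorem 3.2, and it is enough for the conclusion of that theorem.

**Proposition 2.1.** Let $\hat F$ be a smoothing of $F$ that is regular at $\bar x$. Then, $F$ is strongly regular at $\bar x$. Moreover, for $(z,t,\epsilon)$ near $(\bar z,0,0)$, the system $\hat F(y,z,\epsilon)=t$ has a unique solution $\hat y(z,t,\epsilon)$ near $\bar y$. This solution is Lipschitz, and it is $C^1$ for $\epsilon\neq0$.

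**Proof.** We use a standard lifting argument (Ref. 12). There are $r,L>0$ such that, for $(z,\epsilon)$ near $(\bar z,0)$ with $\epsilon\ne0$, the map $g=\hat F(\cdot,z,\epsilon)$ is $L$-Lipschitz and satisfies $\|(\nabla g)^{-1}\|\le K_0$ on $B(\bar y,r)$. Lifting the segments that start at $g(\bar y)$ gives a $K_0$-Lipschitz right inverse $s$ on $\operatorname{int}B(g(\bar y),r/K_0)$, with $s(g(\bar y))=\bar y$. By connectedness, $s\circ g=\mathrm{id}$ on $\operatorname{int}B(\bar y,r/(K_0L))$. On that ball, therefore, $\|g(y)-g(y')\|\ge\|y-y'\|/K_0$. By continuity, this also holds for $\epsilon=0$.

Thus, $(y,z,\epsilon)\mapsto(\hat F,z,\epsilon)$ is bi-Lipschitz near $(\bar x,0)$. Invariance of domain and the classical implicit function theorem give the remaining assertions. □

**Example 2.2.** Let $n=m=2$, $u=y_1+|y_2|$, and $F(y,z)=(u,\,y_2+|u|)-z$. The map $F(\cdot,0)$ is a composition of two Lipschitz shears, so $F$ is strongly regular. Two pieces of its second component have $y$-gradients $(1,0)$ and $(-1,0)$, so Clarke's condition fails at the origin. Consequently, Ref. 1, Theorem 3.2 applies to no strict smoothing of $F$. Nevertheless, replacing each $|s|$ by $\sqrt{s^2+\epsilon^2}$ gives a strict smoothing with $\det\nabla_y\hat F=1$, which is regular.

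We now state the results from topology that we need. An embedding is a continuous injective map. The first result is the deformation theorem of Edwards and Kirby, including its relative part (Ref. 13, Theorem 5.1). If $h_t$ denotes their deformation of $h$, the map $k_{h,t}$ below is $h\circ h_t^{-1}$, extended by the identity.

**Theorem 2.1.** Let $Y\subset Y'\subset\mathbb R^n$, with $Y$ compact and $Y'$ open, and let $\delta>0$. There are $\eta>0$ and a compact set $Y''\subset Y'$ with the following property. To each embedding $h:Y'\to\mathbb R^n$ with $\|h-\mathrm{id}\|\le\eta$ and each $t\in[0,1]$, one can assign a homeomorphism $k_{h,t}$ of $\mathbb R^n$, continuously in the compact-open topology, so that:

(a) $k_{h,0}=\mathrm{id}$, $k_{h,1}=h$ on $Y$, and $\|k_{h,t}-\mathrm{id}\|\le\delta$;

(b) $k_{h,t}(y)=y$ if $y\notin Y''$, or if $h=\mathrm{id}$ on $Y'\cap B(y,\delta)$.

A map of the form $(y,w)\mapsto(h(y,w),w)$ is called *sliced*. The second result is the parametric uniqueness of smooth structures in low dimensions.

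**Theorem 2.2.** Let $n\le3$, let $M\subset\mathbb R^n$ be open, and let $C_0$ be closed in $M$. Let $P$ be a closed box and $P_0$ a possibly empty union of its faces. Let $\Gamma$ be a $C^\infty$ structure on $M\times P$ for which the projection to $P$ is a submersion. Suppose that $\Gamma$ is the standard structure near $(C_0\times P)\cup(M\times P_0)$. Then, there is an isotopy $\psi_t$, $t\in[0,1]$, of sliced homeomorphisms of $M\times P$, fixing a neighborhood of that set, such that $\psi_0=\mathrm{id}$ and $\psi_1$ is a diffeomorphism from the standard structure to $\Gamma$.

This is the smoothing theory of Kirby and Siebenmann (Ref. 14) for $n\le3$. Their classification theorem (Essay V) identifies the space of such structures with a space of sections with fiber $\mathrm{TOP}(n)/\mathrm O(n)$. For $n\le3$, this fiber is contractible, by Essay V and the theorems of Smale (Ref. 15) and Hatcher (Ref. 4). Hence, $\Gamma$ is joined to the standard structure by a relative sliced concordance, which their bundle theorem (Essay II) converts into the isotopy.

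Finally, let $\mathcal D_n$ be the group of $C^\infty$ diffeomorphisms of the unit ball $D^n$ that fix a neighborhood of its boundary. We extend them by the identity to $\mathbb R^n$ or to $S^n$. Let $\Theta_j$ be the group of homotopy $j$-spheres.

**Theorem 2.3.**

(a) $\pi_1\mathcal D_4\ne0$ (Ref. 5).

(b) For $n\ge5$, the map $\tau\mapsto D^{n+1}\cup_\tau D^{n+1}$ is an isomorphism $\pi_0\mathcal D_n\to\Theta_{n+1}$. Moreover, the map $\pi_1\mathcal D_n\to\pi_0\mathcal D_{n+1}$ that sends a loop $\varphi_s$ to $(u,s)\mapsto(\varphi_s(u),s)$ is onto (Ref. 16).

(c) $\Theta_8$ has order two, and its nonzero element bounds no compact stably parallelizable manifold (Ref. 17).

(d) $\Theta_j\ne0$ for every odd $j\ge7$ other than $61$ (Ref. 18), and for $j=60,62$ (Ref. 19).

## 3. Implicit Smoothing of at Most Three Equations

In this section, we construct a regular strict smoothing when $n\le3$. We treat $\epsilon$ as one more parameter, and write $w=(z,\epsilon)\in\mathbb R^p$ and $\xi=(y,w)$.

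Let $g$ map an open subset of $\mathbb R^{n+p}$ into $\mathbb R^n$, and put $\tilde g(y,w)=(g(y,w),w)$. We call $g$ a *$y$-embedding* if $\tilde g$ is an embedding. We call it *$y$-regular* on an open set if it is $C^\infty$ there and $\nabla_yg$ is nonsingular. Given a sequence $K=(K_0,K_1,\ldots)$, we call it *$K$-regular* if, in addition, $\|(\nabla_yg)^{-1}\|\le K_0$ and $\|\nabla^rg\|\le K_r$ for all $r\geq1$.

Our first lemma adds parameters to Theorem 2.1.

**Lemma 3.1.** Let $A\subset O\subset\mathbb R^{n+p}$, with $A$ compact and $O$ open, and let $\delta>0$. There is $\eta>0$ such that, for every sliced embedding $h$ of $O$ with $\|h-\mathrm{id}\|\le\eta$, there is a sliced homeomorphism $k$ of $\mathbb R^{n+p}$ satisfying:

(a) $k=h$ on $A$;

(b) $\|k-\mathrm{id}\|\le\delta$, and $k=\mathrm{id}$ outside a compact subset of $O$;

(c) $k(\xi)=\xi$ whenever $h=\mathrm{id}$ on $O\cap B(\xi,\delta)$.

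**Proof.** Enlarging $A$, we may assume that it is a finite union of closed boxes. We use induction on their number.

Let $A=Y\times W$ be one box. Choose an open box $Y'\times W'$ between $A$ and $O$, and a continuous function $\chi:\mathbb R^p\to[0,1]$ with compact support in $W'$ and $\chi=1$ on $W$. Let $h_w$ be the embedding of $Y'$ induced by $h$ over $w$. Using Theorem 2.1, put $k(y,w)=(k_{h_w,\chi(w)}(y),w)$ for $w\in W'$, and $k=\mathrm{id}$ elsewhere. This map satisfies (a)–(c).

Now, let $A=A'\cup A''$, where $A''$ is one box and $A'$ is the union of the others. Enlarge the boxes of $A'$ to obtain a set $A^+\subset O$ containing the closed $\rho$-neighborhood of $A'$, where $0<\rho\le\delta/2$. Let $\eta''$ be given by the lemma for $A''$ and $\rho$. Let $\eta'$ be given by it for $A^+$ and $\min\{\rho,\eta''/2\}$. Put $\eta=\min\{\eta',\eta''/2\}$.

Given $h$, obtain $k'$ from the lemma for $A^+$. The embedding $h''=(k')^{-1}\circ h$ is within $\eta''$ of the identity and fixes $A^+$. Obtain $k''$ from the lemma for $A''$ and $h''$. By (c), $k''$ fixes $A'$, so $k=k'\circ k''$ satisfies (a) and (b). If $h=\mathrm{id}$ on $O\cap B(\xi,\delta)$, then $k'=\mathrm{id}$ on $B(\xi,\rho)$. Hence, $h''=\mathrm{id}$ on $O\cap B(\xi,\rho)$, and $k(\xi)=\xi$. □

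The next lemma is the only place where the restriction on $n$ enters.

**Lemma 3.2.** Let $n\le3$, let $g$ be a $y$-embedding on an open set $V$, and let $C,D\subset V$ be compact. Suppose that $g$ is $y$-regular near $C$. For every $\delta>0$, there is a $y$-embedding $g'$ on $V$ that is $y$-regular near $C\cup D$, equals $g$ near $C$, and satisfies $\|g'-g\|<\delta$.

**Proof.** Take a cubical grid of mesh $\mu$. Let $C^+$ and $D^+$ be the unions of the closed cubes meeting $C$ and $C\cup D$, respectively. For small $\mu$, we have $D^+\subset V$, and $g$ is $y$-regular near $C^+$. For $i=0,\ldots,n+p$ in turn, we modify $g$ so that it is also $y$-regular near the $i$-dimensional faces in $D^+$.

Suppose that this has been done in dimensions below $i$. Let $\sigma=\sigma_y\times\sigma_w$ be an $i$-dimensional face in $D^+$ that is not contained in $C^+$. Choose concentric closed copies $\sigma',\sigma''$ of $\sigma$, with $\sigma'\subset\operatorname{ri}\sigma''$ and $\sigma''\subset\operatorname{ri}\sigma$, so that $g$ is $y$-regular near $\sigma\setminus\operatorname{ri}\sigma'$. If $\sigma$ is a vertex, all three sets coincide. Thicken $\sigma''$ by less than $\mu$ in the coordinates that are constant on $\sigma$, to obtain a closed box $H\subset V$. If the thickenings are thin enough, the boxes of different faces are disjoint, and $H$ misses $C^+$ and all other faces of dimension at most $i$. Also, $g$ is $y$-regular near every point of $H$ whose projection to $\sigma$ lies outside $\operatorname{ri}\sigma'$.

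Write $H=\operatorname{cl}M\times P$, with $M$ an open box in $\mathbb R^n$. Let $C_0$ consist of the points of $M$ that project outside $\operatorname{ri}\sigma'_y$. Let $P_0$ consist of the points of $P$ that project into $\operatorname{rbd}\sigma''_w$. By invariance of domain, $\tilde g$ maps $M\times P$ homeomorphically onto an open subset of $\mathbb R^n\times P$. The structure $\Gamma$ pulled back by $\tilde g$ is standard wherever $g$ is $y$-regular, so Theorem 2.2 applies. It gives an isotopy $\psi_t$ such that $g\circ\psi_1$ is $y$-regular on $O=\operatorname{int}H$.

A point of $O$ close to $\operatorname{rbd}\sigma''$ either lies in $C_0\times P$ or is close to the compact subset $\sigma_y'\times\operatorname{rbd}\sigma_w''$ of $M\times P_0$. Hence, for some $\rho>0$, every $\psi_t$ fixes the points of $O$ within $3\rho$ of $\operatorname{rbd}\sigma''$.

We next cut off this isotopy. Let $A\subset O$ be a compact neighborhood of

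$$\{\xi\in\sigma'':\operatorname{dist}(\xi,\operatorname{rbd}\sigma'')\ge\rho\}.$$

Let $A^*=\bigcup_t\psi_t(A)$, and choose an open set $O'\supset A^*$ with compact closure in $O$. For a fine partition $0=t_0<\cdots<t_s=1$, the maps $\psi_{t_j}\circ\psi_{t_{j-1}}^{-1}$ are as close to the identity on $O'$ as we wish. Apply Lemma 3.1 to each of them, with the data $A^*,O',\rho$, and compose the results in order. We obtain a sliced homeomorphism $k$, compactly supported in $O$, that equals $\psi_1$ on $A$ and fixes all points within $2\rho$ of $\operatorname{rbd}\sigma''$.

Thus, $k=\psi_1$ near $\operatorname{ri}\sigma''$, and $k=\mathrm{id}$ near the rest of $\sigma$. It follows that $g\circ k$ is $y$-regular near $\sigma$. Making this change in all the boxes completes stage $i$.

The final map is the original $g$ composed with $n+p+1$ sliced homeomorphisms. Each of them fixes $C^+$, moves points by $O(\mu)$, and is supported within $O(\mu)$ of $C\cup D$. For small $\mu$, uniform continuity gives $\|g'-g\|<\delta$. □

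We now make the extension uniform. It is essential that the number $\eta$ below does not depend on $K$.

**Lemma 3.3.** Let $n\le3$ and $L,c,\delta>0$. Let $V$ be an open box, let $O\subset V$ be open, and let $A\subset O$ and $D\subset V$ be compact. There is $\eta>0$ such that, for every sequence $K$, there is a sequence $K'$ with the following property.

Suppose that $f:V\to\mathbb R^n$ is $L$-Lipschitz and satisfies $\|f(y,w)-f(y',w)\|\ge c\|y-y'\|$. Suppose also that $g$ is $K$-regular on $O$, with $\|g-f\|\le\eta$ there. Then, there is a map $g'$ that is $K'$-regular and satisfies $\|g'-f\|<\delta$ near $A\cup D$, and equals $g$ near $A$.

**Proof.** We first find $g'$ without bounds on its derivatives. Choose a compact neighborhood $A'$ of $A$, an open set $O'\supset A'$, and $\rho>0$, such that the $3\rho$-neighborhood of $O'$ lies in $O$. Let $\eta<c\rho/2$.

By invariance of domain, the image of a ball $B(y,\rho)$ under $f(\cdot,w)$ contains $B(f(y,w),c\rho)$. Therefore, $h=\tilde f^{-1}\circ\tilde g$ is defined on the open $2\rho$-neighborhood of $O'$. It is a sliced local homeomorphism with $\|h-\mathrm{id}\|\le\eta/c$.

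The map $h$ is injective on $O'$. Indeed, if $h(y,w)=h(y',w)$, then $\|y-y'\|<\rho$. By the linear homotopy to the identity, $h_w$ has degree one on $B(y,\rho)$ at the value $h_w(y)$. All local degrees of a local homeomorphism of a ball are equal. Hence, there is only one preimage, and $y=y'$.

Decrease $\eta$ so that Lemma 3.1 applies to $h$, with the data $A',O',\delta/(2L)$. If $k$ is the resulting homeomorphism, then $f\circ k$ is a $y$-embedding on $V$. It equals $g$ on $A'$ and is within $\delta/2$ of $f$. Lemma 3.2, with tolerance $\delta/2$, now gives $g'$. The choice of $\eta$ has not involved $f$, $g$ or $K$.

To obtain the bounds, fix $K$. Subtracting a constant from both maps, assume that $f$ vanishes at the center of $V$. By the Arzelà–Ascoli theorem, the admissible pairs $(f,g)$ form a compact set, under uniform convergence of $f$ and locally uniform convergence of all derivatives of $g$. Fix a $C^\infty$ function $\chi$, compactly supported in $O$, that equals one near $A$.

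For an admissible pair $(f_0,g_0)$, take $g_0'$ as constructed above. Take a compact neighborhood $E$ of $A\cup D$ near which $g_0'$ is $y$-regular. For admissible $(f,g)$, put

$$g'=g_0'+\chi\,(g-g_0).$$

Then, $g'=g$ near $A$. Each derivative of $g'$ is bounded on $E$ in terms of $g_0'$, $\chi$ and $K$. For $(f,g)$ in a neighborhood of $(f_0,g_0)$, we also have $\|g'-f\|<\delta$ and a uniform bound on $(\nabla_yg')^{-1}$ on $E$. Finitely many such neighborhoods cover all admissible pairs. The termwise maximum of their bounds is the required $K'$. □

We can now prove the main result of this section.

**Theorem 3.1.** Let $n\le3$ and $m\ge0$. Let $F$ be as in (1), with $F(\bar x)=0$. Suppose that $F$ is $L$-Lipschitz and satisfies (5) on an open neighborhood $U$ of $\bar x$, and let $\kappa>1/c$. Then, $F$ has a strict smoothing $\hat F$ that is regular at $\bar x$ and $C^\infty$ for $\epsilon\ne0$. Moreover, there are constants $\theta,K_0,K_1,\ldots$, depending only on $n,m,L,c,\kappa$, such that:

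(a) for $(x,\epsilon)$ near $(\bar x,0)$ with $\epsilon\ne0$,

$$\|(\nabla_y\hat F)^{-1}\|\le K_0,\qquad\|\nabla^r\hat F\|\le K_r|\epsilon|^{1-r}\quad(r\ge1);$$

(b) $\hat F$ equals the integral smoothing (3) near $(x,0)$ whenever every $M\in\pi_y\partial F(x)$ is nonsingular with $\|M^{-1}\|<\kappa$.

**Proof.** Put $f(x,\epsilon)=F(x)$. Tile the half-space $\epsilon>0$ by the cubes

$$Q=\ell\,(a+[0,1]^d)\times[\ell,2\ell],\qquad a\in\mathbb Z^d,\quad\ell\in2^{\mathbb Z}.$$

Let $Q(s)$ be the open $s\ell$-neighborhood of $Q$ in the maximum norm. If two cubes are disjoint, so are their enlargements with $s=1/4$. Each cube meets a bounded number of others. We can therefore assign colors $1,\ldots,N$, with $N$ depending only on $d$, so that distinct cubes of the same color are disjoint. Fix numbers $1/4=s_0>s_1>\cdots>s_N>0$.

Let $\mathcal Q$ consist of the cubes with $Q(1/2)\subset U\times\mathbb R$. For a number $\theta\le1/9$ to be chosen, let $\mathcal Q_0$ consist of those $Q\in\mathcal Q$ for which $\nabla_yF^\theta$ has an inverse of norm at most $\kappa$ throughout $Q(1/4)$. Let $\mathcal Q_j$ consist of $\mathcal Q_0$ and the cubes of $\mathcal Q$ of color at most $j$. Put

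$$\Omega_j=\bigcup_{Q\in\mathcal Q_j}Q(s_j).$$

We construct $y$-regular maps $g_j$ on $\Omega_j$ that equal $F^\theta$ on the cubes of $\mathcal Q_0$ and satisfy

$$\|g_j-f\|\le\eta_j\epsilon,\qquad\|(\nabla_yg_j)^{-1}\|\le K_0^j,\qquad\|\nabla^rg_j\|\le K_r^j\epsilon^{1-r}.\tag{6}$$

At step $j$, for each $Q\in\mathcal Q_j\setminus\mathcal Q_{j-1}$, we shall use Lemma 3.3 with

$$V=Q(1/4),\quad D=\operatorname{cl}Q(s_j),\quad O=V\cap\Omega_{j-1},\quad A=D\cap\bigcup_{Q'\in\mathcal Q_{j-1}}\operatorname{cl}Q'(s_j).$$

To do so, translate $Q$ and divide both arguments and values by $\ell$, so that $Q$ becomes the unit cube. This preserves $L$ and $c$. Only cubes meeting $Q$ contribute to $O$ and $A$. Hence, the normalized sets belong to a finite list, which does not depend on $F$ or $\theta$. Also, $3/4\le\epsilon/\ell\le9/4$ on $V$.

We choose the tolerances backward, starting with $\eta_N=1$. Given $\eta_j$, let $\eta$ be the least of the numbers supplied by Lemma 3.3 for this finite list, with $\delta=3\eta_j/4$. Put $\eta_{j-1}=\min\{\eta_j,4\eta/9\}$. Finally, put $\theta=\min\{\eta_0/L,1/9\}$.

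We construct the maps forward. By (4), the map $g_0=F^\theta$ satisfies (6). Given $g_{j-1}$, Lemma 3.3 supplies a map $g'$ for each $Q\in\mathcal Q_j\setminus\mathcal Q_{j-1}$. Let $g_j=g'$ on $Q(s_j)$, and let $g_j=g_{j-1}$ on $Q'(s_j)$ for $Q'\in\mathcal Q_{j-1}$. The new enlarged cubes are pairwise disjoint. Their overlaps with the old ones lie in the sets $A$, where the two definitions agree. Thus, $g_j$ is well defined and satisfies (6), with $K^j$ determined by $K^{j-1}$ and the finite list.

The set $\Omega_N$ contains $U'\times(0,\epsilon_0)$ for some open ball $U'\subset U$ about $\bar x$ and some $\epsilon_0>0$. On $U'\times(-\epsilon_0,\epsilon_0)$, put $g(x,\epsilon)=g_N(x,|\epsilon|)$ for $\epsilon\ne0$, and $g(x,0)=F(x)$. By (6), $g$ is continuous and has a bounded gradient for $\epsilon\neq0$, so it is Lipschitz. Take a $C^\infty$ function $\chi$, compactly supported in this set and equal to one near $(\bar x,0)$. Then,

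$$\hat F=F^\theta+\chi\,(g-F^\theta)$$

is a smoothing of $F$, and it satisfies (a).

If $x\notin U'$, then $\hat F=F^\theta$ near $(x,0)$. If $x\in U'$ satisfies the hypothesis of (b), Example 2.1 shows that all cubes meeting a small neighborhood of $(x,0)$ belong to $\mathcal Q_0$. Again, $\hat F=F^\theta$ near $(x,0)$. This proves (b).

At a point $x\in U'$ of strict differentiability, (5) gives $\|\nabla_yF(x)^{-1}\|\le1/c<\kappa$. Hence, (2) holds at every point of strict differentiability, and $\hat F$ is strict. □

**Corollary 3.1.** Let $n\le3$, and let $F$ be piecewise affine and strongly regular at $\bar x$. Then, $F$ has a strict and faithful smoothing that is regular at $\bar x$.

**Proof.** Only finitely many compact sets occur as $\partial F(x)$. For large $\kappa$, Theorem 3.1 (b) therefore covers every point at which Clarke's condition holds. □

## 4. Implicit Smoothing of Four or More Equations

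In this section, we show that Theorem 3.1 and Corollary 3.1 fail for every $n\ge4$.

Let $k\geq1$, and let $\varphi_s\in\mathcal D_n$, $s\in S^{k-1}$, be a $C^\infty$ family supported in a compact subset of the open unit ball. Every homotopy class of maps $S^{k-1}\to\mathcal D_n$ contains such a family. For $(y,z)\in\mathbb R^n\times\mathbb R^k$, define

$$F_\varphi(y,z)=\|z\|\,\varphi_{z/\|z\|}\big(y/\|z\|\big)\quad(z\ne0),\qquad F_\varphi(y,0)=y.\tag{7}$$

This map is positively homogeneous and equals $y$ when $\|y\|\ge\|z\|$. It is therefore $C^\infty$ off the origin and globally Lipschitz. The maps $\varphi_s^{-1}$ are uniformly Lipschitz, so (5) holds on the whole space for some $c>0$.

Throughout the section, let

$$S=\{x:1/2\le\|x\|\le1\}.$$

Let $\chi$ be a $C^\infty$ function with values in $[0,1]$ that equals one on $B(0,1/2)$ and has compact support in the open unit ball.

**Lemma 4.1.** Suppose that $\varphi$ is not null-homotopic. There is $\gamma>0$ with the following property. If $G$ is $C^1$ and

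$$\|G-F_\varphi\|\le\gamma,\qquad\|\nabla G-\nabla F_\varphi\|\le\gamma\qquad\text{on }S,\tag{8}$$

then $\nabla_yG$ is singular at some point of $B(0,1/2)$.

**Proof.** Choose $\gamma$ with $2\gamma(1+\max\|\nabla\chi\|)<c$, and suppose that the conclusion fails. After a slight mollification, $G$ is $C^\infty$, the conclusion still fails, and (8) holds with $2\gamma$. Put

$$H=(1-\chi)F_\varphi+\chi G.$$

This map is $C^\infty$. It equals $G$ on $B(0,1/2)$ and $F_\varphi$ outside the unit ball. On $S$, we have $\|\nabla_yH-\nabla_yF_\varphi\|<c$. Thus, $\nabla_yH$ is nonsingular everywhere.

For $\|z\|\le1$, the map $H(\cdot,z)$ is the identity outside a fixed compact subset of the open unit ball. It is a proper local diffeomorphism of $\mathbb R^n$, hence a diffeomorphism, and so it belongs to $\mathcal D_n$. For $\|z\|=1$, it equals $\varphi_z$. We have extended $\varphi$ over $D^k$, which is a contradiction. □

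Condition (8) leaves room to replace $F_\varphi$ by a piecewise linear map.

**Lemma 4.2.** For every $\beta\in(0,c)$, there is a positively homogeneous piecewise linear map $F_{\varphi,\beta}$ such that

$$\|A-\nabla F_\varphi(x)\|\le\beta\qquad\text{for all }x\ne0,\ A\in\partial F_{\varphi,\beta}(x).\tag{9}$$

It satisfies (5) globally with the constant $c-\beta$, and Clarke's condition holds at every $x\neq0$.

**Proof.** Divide the boundary of $[-1,1]^{n+k}$ into cubes of side $\mu$, and subdivide barycentrically. Let $F_{\varphi,\beta}$ be linear on the cone over each simplex and agree with $F_\varphi$ at its vertices.

Let $x$ lie in a maximal simplex with vertices $v_0,v_1,\ldots$, and let $A$ be the corresponding matrix. By Euler's identity and the uniform continuity of $\nabla F_\varphi$ on the boundary, $A-\nabla F_\varphi(x)$ sends $v_0$ and all $(v_i-v_0)/\mu$ to vectors that tend uniformly to zero with $\mu$. Only finitely many shapes of simplices occur, and each lies in a hyperplane at distance one from the origin. Hence, $v_0$ and the $(v_i-v_0)/\mu$ form a basis whose matrix has a uniformly bounded inverse. For small $\mu$, convexity and homogeneity give (9).

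In particular, $F_{\varphi,\beta}-F_\varphi$ is $\beta$-Lipschitz. The other assertions follow from this and (9). □

**Theorem 4.1.** Let $n\ge4$ and $m\ge2$. There are a Lipschitz map $F_0$ and a piecewise linear map $F_1$, both strongly regular at the origin, with the following property. Let $\hat F$ be any strict smoothing of $F_0$ or any faithful smoothing of $F_1$. Then, for every $r>0$ and all sufficiently small $\epsilon\ne0$, the matrix $\nabla_y\hat F(x,\epsilon)$ is singular at some $x\in B(0,r)$.

**Proof.** We claim that $\pi_0\mathcal D_n$ or $\pi_1\mathcal D_n$ is nontrivial. For $n=4$, this is Theorem 2.3 (a). For $n\ge5$, one of $n+1$ and $n+2$ is odd and at least $7$. If it equals $61$, the other is $60$ or $62$. By Theorem 2.3 (d), $\Theta_{n+1}$ or $\Theta_{n+2}$ is nontrivial, and Theorem 2.3 (b) proves the claim.

Choose $k\in\{1,2\}$ and a family $\varphi$ that is not null-homotopic. Take $\gamma$ from Lemma 4.1, and put $F_0=F_\varphi$ and $F_1=F_{\varphi,\gamma/2}$. If $m>k$, let these maps be independent of the other parameters, which we set to zero in what follows.

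Let $G_\epsilon(x)=\hat F(rx,\epsilon)/r$. As $\epsilon\to0$, these maps converge uniformly on $S$ to $F_0$ or $F_1$, and either limit is within $\gamma/2$ of $F_\varphi$ there. In both cases, (2) holds on $rS$. By (2) and (9), every accumulation point of $\nabla G_\epsilon(x')$, as $x'\to x\in S$ and $\epsilon\to0$, is within $\gamma/2$ of $\nabla F_\varphi(x)$. These Jacobians are locally bounded and $S$ is compact. Hence, (8) holds for all small $\epsilon\ne0$, and Lemma 4.1 applies. □

**Remark 4.1.** Lemma 4.1 holds for all $n$ and $k$. Hence, the conclusion of Theorem 3.1 for $n=3$ and all $m$ forces every homotopy group of $\mathcal D_3$ to vanish. This is a form of the Smale conjecture, so any proof of Theorem 3.1 must use or reprove Hatcher's theorem.

The singular points in Theorem 4.1 solve $\hat F=t$ for some small $t$. One might hope to keep them off the set $\hat F=0$, which is all that is needed to define the implicit smoothing function. Our next result excludes this too.

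**Theorem 4.2.** Let $n\ge6$ and $m\ge8$. The maps $F_0,F_1$ in Theorem 4.1 can be chosen so that, under the same hypotheses, the point $x\in B(0,r)$ satisfies both

$$\hat F(x,\epsilon)=0\qquad\text{and}\qquad\det\nabla_y\hat F(x,\epsilon)=0.$$

**Proof.** As before, it suffices to treat $m=8$. By Theorem 2.3 (b), choose a loop $\varphi$ in $\mathcal D_6$, equal to the identity near the base point, whose image in $\Theta_8$ is nonzero. For $v=(y,z)\in\mathbb R^6\times\mathbb R^2$, put

$$T(v)=(F_\varphi(v),z).$$

This is a homogeneous bi-Lipschitz homeomorphism of $\mathbb R^8$ and a diffeomorphism off the origin. It induces a diffeomorphism $\tau$ of the sphere of rays $S^7$. In the coordinates $(u,s)=(y/\|z\|,z/\|z\|)$, we have $\tau(u,s)=(\varphi_s(u),s)$, and $\tau$ is the identity elsewhere. Thus, $\Sigma=D^8\cup_\tau D^8$ is the nonzero element of $\Theta_8$.

We take as unknowns $Y=(y,y')\in\mathbb R^6\times\mathbb R^{n-6}$, and as parameters $(t,z)\in\mathbb R^6\times\mathbb R^2$. With $x=(Y,t,z)$, put

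$$F_0(x)=(F_\varphi(v)-t,\ y'),\qquad F_1(x)=(F_{\varphi,\gamma/2}(v)-t,\ y'),$$

where $\gamma\in(0,1/16)$ satisfies $2\gamma(1+\max\|\nabla\chi\|)<\min\{c,1\}$. Both maps are strongly regular. Choose $\rho\in(0,1/8)$ such that $\|F_\varphi(v)\|\le1/16$ for $\|v\|\le\rho$. As in the proof of Theorem 4.1, for small $\epsilon\ne0$ the map $G(x)=\hat F(rx,\epsilon)/r$ satisfies

$$\|G-F_0\|\le\gamma\ \text{ on }S,\qquad\|\nabla G-\nabla F_0\|\le\gamma\ \text{ on }S\cap\{\|v\|\ge\rho\}.\tag{10}$$

Suppose that $\nabla_YG$ is nonsingular at every zero of $G$ in $B(0,1/2)$. This property survives a slight mollification. We may therefore assume that $G$ is $C^\infty$ and satisfies (10) with $2\gamma$.

Multiply $F_\varphi$ by a smooth function with values in $[0,1]$ that vanishes near the origin and equals one for $\|v\|\ge\rho/2$. Call the product $F_*$, and define the $C^\infty$ maps

$$H_0(x)=(F_*(v)-t,\ y'),\qquad H_1=(1-\chi)H_0+\chi G.$$

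Let $X_0$ and $X_1$ be their zero sets. The projection $x\mapsto v$ is a diffeomorphism of $X_0$ onto $\mathbb R^8$.

If $\|x\|\ge1/2$ and $\|v\|\le\rho$, then $\|(t,y')\|\ge3/8$. At such a point, $F_0$, $H_0$ and $H_1$ are within $1/16+2\gamma$ of $(-t,y')$, so none of them vanishes. If $\|x\|\ge1/2$ and $\|v\|\ge\rho$, then $H_0=F_0$ near $x$, and $\nabla_YH_1(x)$ is nonsingular by (10) and the choice of $\gamma$. Therefore, $\nabla_YH_1$ is nonsingular on all of $X_1$. Also, outside the unit ball, $X_0$ and $X_1$ coincide with $F_0^{-1}(0)$.

It follows that the projection $P(x)=(t,z)$ is a local diffeomorphism from $X_1$ to $\mathbb R^8$. Outside the unit ball, $P(x)=T(v)$ on $X_1$. Thus, $P|_{X_1}$ is proper, and distant points have exactly one preimage. It is a one-sheeted covering, hence a diffeomorphism.

By relative transversality, there is a $C^\infty$ homotopy $\mathcal H(x,s)$ from $H_0$ to $H_1$ that has zero as a regular value, is stationary near $s=0$ and $s=1$, and equals $H_0$ for $\|x\|\ge2$. The set

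$$W=\{(x,s):\mathcal H(x,s)=0,\ \|v\|\le3\}$$

is a compact 9-manifold with corners, which we round off. Its normal bundle is trivial, so it is stably parallelizable.

The boundary of $W$ consists of the sets $X_i\cap\{\|v\|\le3\}$, $i=0,1$, joined by a cylinder. The coordinate $v$ identifies the first set with $B(0,3)$. The map $P$ identifies the second with the smooth star-shaped ball $T(B(0,3))$. The cylinder joins their boundaries by $T$, which becomes $\tau$ under radial projection. Hence, the boundary of $W$ is diffeomorphic to $\Sigma$. This contradicts Theorem 2.3 (c). □

## 5. Application to Optimization with Nonsmooth Equality Constraints

We finally interpret these results for the program

$$(\mathcal P)\qquad\min f(y,z),\quad\text{s.t. }F(y,z)=0,$$

where $f$ is $C^1$ and $F$ is strongly regular at the feasible point $\bar x$.

**5.1. Smoothed Programs.** For fixed $\epsilon\ne0$, consider

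$$(\mathcal S_\epsilon)\qquad\min f(y,z),\quad\text{s.t. }\hat F(y,z,\epsilon)=0.$$

Near $\bar x$, the variable $z$ is free on the feasible set of $(\mathcal P)$. Therefore, for an objective $q^Tz$ with $q\ne0$, the implicit program $\min_z f(y(z),z)$ has no stationary point. We call a feasible point of $(\mathcal S_\epsilon)$ *defective* if it is a Karush-Kuhn-Tucker (KKT) point for some such objective, or if the constraint gradients are linearly dependent there.

**Proposition 5.1.**

(a) Let $n\le3$, and let $\hat F$ be given by Theorem 3.1. In a fixed neighborhood of $\bar x$ and for all small $\epsilon\ne0$, the program $(\mathcal S_\epsilon)$ has no defective point and is equivalent to $\min_zf(\hat y(z,0,\epsilon),z)$. Its KKT multipliers there are unique and bounded by $K_0\|\nabla_yf\|$.

(b) Let $n\ge6$ and $m\ge8$, and take the maps of Theorem 4.2. For every strict smoothing of $F_0$ and every faithful smoothing of $F_1$, the programs $(\mathcal S_\epsilon)$ have defective points that tend to the origin as $\epsilon\to0$.

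**Proof.** A feasible point is defective exactly when $\nabla_y\hat F^T\lambda=0$ for some $\lambda\ne0$. Indeed, the two alternatives in the definition correspond to $q=-\nabla_z\hat F^T\lambda$ being nonzero or zero. Part (b) is therefore Theorem 4.2. Part (a) follows from Theorem 3.1, Proposition 2.1, and the KKT equation $\nabla_yf+\nabla_y\hat F^T\lambda=0$. □

**5.2. Overview.** Fix $n\ge1$ and $m\ge2$. By Theorem 3.1, Corollary 3.1 and Theorem 4.1, the following statements are equivalent:

(i) $n\le3$;

(ii) every locally Lipschitz system (1) that is strongly regular at a point has a strict smoothing that is regular there;

(iii) every piecewise affine system (1) that is strongly regular at a point has a faithful smoothing that is regular there.

Thus, for four or more equations, a strict smoothing method with uniformly nonsingular Jacobians needs structure beyond strong regularity, such as Clarke's condition or the factorization in Example 2.2. For at most three equations, no further structure is needed, although our constants come from compactness and are not explicit. We have not determined the threshold for $m\le1$, nor whether Theorem 4.2 extends to $n=4,5$.
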